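# Network games with private cost weights: The optimal rate exponent of linear Nash equilibrium seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast linear agents can drive their outputs to the Nash equilibrium of a quadratic network game when the graph has cycles and the costs are private. We consider a fixed network of single-input single-output agents. Its coupling matrix is monotone and has a one-dimensional kernel of full support, as does the Laplacian of a connected graph. Each of $m\ge2$ agents has a private cost weight in $[\varepsilon,1]$, any other agents have weight $\varepsilon$, and one of the $m$ agents has a zero in the open right half-plane. Strategies are linear time-invariant systems of any order. They measure the agent's own output and partial gradient, and depend continuously on its own weight. We prove that, as $\varepsilon\to0$, the best guaranteed decay rate is
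$$
\Big(\ln\frac1\varepsilon\Big)^{-\nu_m+o(1)},\qquad \nu_m=\frac{\pi}{2\arctan\big(\pi/\ln(m-1)\big)},\qquad \nu_2=1 .
$$
The exponent depends only on the number of private weights. Strategies that ignore these weights are limited to $O(\sqrt\varepsilon)$. For two minimal agents with the same zeros and Laplacian coupling, the optimal rate is found exactly in terms of elliptic integrals.

## 1. Introduction

When the players of a game are dynamical systems, a strategy has to stabilize them as well as steer their decisions to a Nash equilibrium (NE). Guo and De Persis (2019) treated this task for quadratic network games as an output regulation problem. In their first strategy, an agent feeds back its partial gradient through a controller designed from its own model and cost. The graph must be acyclic. The closed loop is then block triangular, so controllable and observable agents can obtain any decay rate without disclosing their costs. For graphs with cycles, the same paper lets neighbors exchange compensator signals. We ask how much of the acyclic result can be kept without that exchange.

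Recent designs cover unknown linear agents (Wang et al., 2026) and fully actuated nonlinear agents that only observe each other (Wen et al., 2026). These are sufficient conditions and do not identify a best rate. Limitations of *uncoupled* dynamics, in which no player uses another player's cost, go back to Hart and Mas-Colell (2003). Toonsi and Shamma (2023, 2025) connect higher-order learning to decentralized and simultaneous stabilization, and Abdelraouf et al. (2026) give further obstructions. Those results concern stability under payoff-based rules, which do not change with the player's own utility. Langbort and Delvenne (2010) and Farokhi et al. (2011) do allow each controller to depend on local data, and bound the resulting loss in quadratic performance for fully actuated plants.

The closest quantitative theory is that of the optimal gain margin (Tannenbaum, 1980; Khargonekar and Tannenbaum, 1985). Ugrinovskii et al. (2023) and Wu et al. (2024) use it to explain the square-root dependence of optimal linear algorithms on the condition number. There, one controller must serve all values of a parameter. In a game, each private parameter is known to exactly one controller. To our knowledge, the optimal rate for this information pattern has not been determined before.

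We study a fixed network of single-input single-output agents, in which $m\ge2$ weights are private and range over $[\varepsilon,1]$. Strategies are linear and time-invariant, measure the local output and partial gradient, and depend continuously on the local weight. Under the assumptions of Section 2, the contributions are as follows.

1. We construct strategies whose rate is a negative power of $\ln(1/\varepsilon)$, far above the gain-margin limit $O(\sqrt\varepsilon)$.
2. If one agent with a private weight has a zero in the open right half-plane, no strategy of any order has a better exponent. The arbitrary rates of the acyclic case are therefore lost, and every additional private weight strictly increases the exponent.
3. For two minimal agents with the same zeros and Laplacian coupling, we find the optimal rate for every $\varepsilon$.

Several ingredients have precedents. Complex powers are the standard extremal maps for joint stretching and rotation (Astala et al., 2015). The Appendix uses an argument of mountain-climbing type (see Goodman et al., 1989). The two-agent bound adapts the Fekete-product proof of Yamaguchi's theorem on the capacity of analytically moving sets (see Aupetit, 1991). It is related to the superharmonicity of condenser energy (Pouliasis, 2011), and its elliptic functions are those of Zolotarev's problem (see Beckermann and Townsend, 2017).

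Section 2 formulates the problem. Section 3 contains the results, Section 4 evaluates them on a sensor network, and Section 5 concludes.

*Notations.* The imaginary unit is $\imath$, the $i$th unit vector is $\mathbf 1_i$, and $\mathbb D$ is the open unit disc. We write $L=\ln(1/\varepsilon)$ and $\mathbb H_\alpha=\{s:\operatorname{Re}s>-\alpha\}$. Hyperbolic distances have curvature $-1$, and $\operatorname{dist}$ is the one of $\mathbb H_\alpha$. Logarithms and arguments of nonvanishing functions on convex sets are continuous branches. Positive constants $c,C$ may change from line to line. They never depend on $\varepsilon$, $\alpha$ or the strategy.

## 2. Game formulation and preliminaries

### 2.1. Game formulation

The agents $i=1,\dots,N$ obey
$$
\dot x_i=A_ix_i+B_iu_i+P_iw_i,\qquad \dot w_i=S_iw_i,\qquad y_i=C_ix_i ,
$$
with scalar $u_i$ and $y_i$. Put $d_i(s)=\det(sI-A_i)$ and $n_i(s)=C_i\operatorname{adj}(sI-A_i)B_i$. The roots of $n_i$ are the *zeros* of agent $i$. The first assumption collects the regulator conditions of Guo and De Persis (2019).

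**Assumption 2.1.** Each agent is stabilizable and detectable, $S_i$ has no eigenvalue with negative real part, and $n_i$ has no root in $\operatorname{spec}(S_i)\cup\{0\}$.

The costs $J_i$ are quadratic, and the partial gradients $e_i=\partial J_i/\partial y_i$ form the vector
$$
e=\bar R(\theta)y+\bar Q,\qquad \bar R(\theta)=R_0+\operatorname{diag}(\theta_1,\dots,\theta_N).
$$
Fix $2\le m\le N$ and $0<\varepsilon<1$. The weights $\theta_1,\dots,\theta_m\in[\varepsilon,1]$ are private, and $\theta_i=\varepsilon$ for $i>m$.

**Assumption 2.2.** $R_0+R_0^{\mathsf T}$ is positive semidefinite, and $\ker R_0$ is spanned by a unit vector $v$ with no zero entry.

The game is then strongly monotone, with worst-case condition number of order $1/\varepsilon$. Its unique NE is $y^*=-\bar R(\theta)^{-1}\bar Q$. The assumption holds for Laplacians of connected undirected graphs and of strongly connected balanced digraphs.

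**Assumption 2.3.** Agent 1 has a zero $z$ with $\operatorname{Re}z>0$.

**Definition 1 (Uncoupled strategy).** An uncoupled strategy consists of controllers
$$
\dot\eta_i=M_{i1}\eta_i+M_{i2}\operatorname{col}(y_i,e_i,\bar Q_i),\qquad
u_i=K_{i1}\eta_i+K_{i2}\operatorname{col}(y_i,e_i,\bar Q_i)
\tag{1}
$$
of arbitrary finite order, whose real matrices are continuous functions of $\theta_i$. The matrices may also depend on $\varepsilon$, $m$, $R_0$ and all agent models. They may not depend on $\bar Q$ or on the other private weights.

**Problem 1.** A strategy *attains rate* $\alpha>0$ if, for every admissible $\theta$,

(i) all eigenvalues of the closed-loop matrix of the states $(x,\eta)$ have real part less than $-\alpha$, and

(ii) $y\to y^*$ for all $\bar Q$ and all initial conditions, including those of $w$.

Find the supremum $\alpha^*(\varepsilon)$ of the rates attained by uncoupled strategies.

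**Remark 2.1 (*Scope*).** Controllers (1) include those driven by $e_i$ alone, such as the first strategy of Guo and De Persis (2019). They do not exchange compensator signals, and they see the neighbors only through $e_i$. Problem 1 concerns the asymptotic rate and places no bound on transients.

### 2.2. Preliminaries

For complex $\Theta_1,\dots,\Theta_N$ we have
$$
\det(R_0+\operatorname{diag}\Theta)=\sum_{\emptyset\ne T\subseteq\{1,\dots,N\}}\tau_T\prod_{i\in T}\Theta_i,\qquad \tau_T\ge0,\quad \tau_{\{i\}}=\tau v_i^2,\quad\tau>0 .
\tag{2}
$$
Indeed, the $\tau_T$ are principal minors of a matrix with positive semidefinite symmetric part. Also, $v^{\mathsf T}R_0v=0$ gives $(R_0+R_0^{\mathsf T})v=0$. Hence $v$ spans $\ker R_0^{\mathsf T}$, and $\operatorname{adj}R_0=\tau vv^{\mathsf T}$ with $\tau\neq0$.

Omitting the constant input, write (1) as $q_iu_i=-p_iy_i-\tilde p_ie_i$, where $q_i=\det(sI-M_{i1})$. Put $a_i=d_iq_i+n_ip_i$ and $b_i=n_i\tilde p_i$. The closed-loop characteristic polynomial is
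$$
\chi(\theta,s)=\det\big(\operatorname{diag}(a_i+\theta_ib_i)+\operatorname{diag}(b_i)R_0\big).
\tag{3}
$$
It is a multilinear form in the vectors $V_i(\theta_i,s)=(a_i+\theta_ib_i,\;b_i)\in\mathbb C^2$.

**Proposition 1.** *Let Assumption 2.2 hold, and let an uncoupled strategy attain rate $\alpha$. Then*

(a) $\chi(\theta,0)=\det\bar R(\theta)\prod_ib_i(\theta_i,0)$;

(b) *at a zero $z$ of agent 1, $\chi(\theta,z)$ is a function of $\theta_1$ times a function of the other weights.*

*Proof.* Part (b) follows from $b_1(\theta_1,z)=0$. For (a) it suffices to show that $a_i(\theta_i,0)=0$.

Row $i$ of $R_0$ has a nonzero off-diagonal entry. Otherwise $R_0v=0$ would make the row zero and put $\mathbf 1_i$ in $\ker R_0^{\mathsf T}$. So there is $y^*$ with $y_i^*=1$ and $(\bar Ry^*)_i=0$. Take $\bar Q=-\bar Ry^*$ and $w=0$. At the closed-loop equilibrium, $e_i=\bar Q_i=0$ and $y_i=1$. Thus $(x_i,\eta_i)$ is a nonzero null vector of the matrix of the local loop, whose characteristic polynomial is $a_i$. ∎

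Fix $i\le m$, two values $\theta_i,\theta_i'$, and two profiles $\theta_{-i},\theta_{-i}'$ of the other weights. If rate $\alpha$ is attained, the *logarithmic cross ratio*
$$
\Psi(s)=\log\chi(\theta_i,\theta_{-i},s)+\log\chi(\theta_i',\theta_{-i}',s)-\log\chi(\theta_i,\theta_{-i}',s)-\log\chi(\theta_i',\theta_{-i},s)
$$
is holomorphic on $\mathbb H_\alpha$. Here $\log\chi$ is a single continuous branch on $[\varepsilon,1]^m\times\mathbb H_\alpha$.

**Lemma 1.** *For $s,s_0\in\mathbb H_\alpha$, every logarithmic cross ratio satisfies*
$$
\operatorname{Re}\Psi(s)\le e^{\operatorname{dist}(s,s_0)}\big(14+\max\{0,\operatorname{Re}\Psi(s_0)\}\big).
\tag{4}
$$
*If $|\operatorname{Re}\Psi(s_0)|\le M$ and $\operatorname{dist}(s,s_0)\le D$, then $|\Psi(s)-\Psi(s_0)|$ is bounded in terms of $M$ and $D$ only.*

*Proof.* Fix $s$ and write $\chi=V_i(\theta_i)^{\mathsf T}\ell(\theta_{-i})$ with $\ell\in\mathbb C^2$. If $e^{\Psi(s)}=1$, then the two vectors $V_i$ are proportional or the two vectors $\ell$ are. In the first case, $\log\chi(\theta_i,\cdot,s)-\log\chi(\theta_i',\cdot,s)$ is continuous and has a constant exponential. It is therefore constant, and $\Psi(s)=0$. The second case is symmetric. Hence $f=-e^{\Psi/2}$ omits $0$ and $1$.

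Schottky's theorem (Ahlfors, 1973, Chapter 1) states that a holomorphic function on $\mathbb D$ omitting $0$ and $1$ obeys
$$
\ln|f(\zeta)|\le\frac{1+|\zeta|}{1-|\zeta|}\big(7+\ln^+|f(0)|\big).
$$
This gives (4). For the last claim, apply (4) to $\pm\Psi$ on the hyperbolic disc of radius $D+1$ about $s_0$, and use the Borel–Carathéodory inequality. ∎

## 3. Uncoupled game strategies and their limits

Define
$$
\beta_m=\frac{\pi}{\ln(m-1)},\qquad \nu_m=\frac{\pi}{2\arctan\beta_m},
$$
with $\beta_2=\infty$ and $\nu_2=1$. We first construct strategies, then prove that their exponent is optimal, and finally solve a two-agent problem exactly.

### 3.1. Strategy design

Let
$$
\Pi(\alpha)=\prod_{z'}\frac{|z'|}{|z'+2\alpha|},
$$
where $z'$ runs, with multiplicity, over the roots in $\mathbb H_\alpha$ of the least common multiple of $n_1,\dots,n_N$. The next lemma reduces the design to a problem on the disc.

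**Lemma 2.** *Let Assumptions 2.1 and 2.2 hold. Suppose that no zero has real part $-\alpha$, and that all uncontrollable or unobservable modes have real part less than $-\alpha$. Let $Z_i(\theta_i,\zeta)$ be jointly continuous, holomorphic in $\zeta\in\mathbb D$, and real for real $\zeta$. Suppose that*
$$
Z_i(\theta_i,0)=0,\qquad Z_i(\theta_i,\zeta_0)=1/\theta_i,\qquad \det\big(I+\operatorname{diag}(Z_i)R_0\big)\ne0
\tag{5}
$$
*for all $\theta$ and $\zeta$, where $0<\zeta_0<\Pi(\alpha)$. Then an uncoupled strategy attains rate $\alpha$.*

*Proof.* Let $\mathcal B(s)=\prod_{z'}(s-z')/(s+\bar z'+2\alpha)$, so that $|\mathcal B(0)|=\Pi(\alpha)$. With $l=\max_i\deg d_i$ and $k$ large, the real rational function
$$
\varphi(s)=\zeta_0\frac{\mathcal B(s)}{\mathcal B(0)}(1+s/k)^{-l}
$$
maps $\overline{\mathbb H}_\alpha$ into a compact disc $\{|\zeta|\le\zeta_1\}$ with $\zeta_1<1$.

Replace $Z_i$ by a Taylor polynomial of high degree, and add the multiple of $\zeta$ that restores its value at $\zeta_0$. The approximation is uniform in $\theta_i$ and $|\zeta|\le\zeta_1$, so (5) persists there. We can then write
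$$
Z_i(\theta_i,\varphi(s))=\frac{n_i(s)\,g_i(\theta_i,s)}{\pi_i(s)} .
$$
Here $\pi_i$ is a monic polynomial, independent of $\theta_i$, with no root in $\overline{\mathbb H}_\alpha$. The polynomial $g_i$ is continuous in $\theta_i$, and $\deg\pi_i-\deg g_i\ge\deg d_i$.

By pole placement, choose a monic $q_i^0$, divisible by $s$ and by the minimal polynomial of $S_i$, and choose $p_i^0$ with $\deg p_i^0\le\deg q_i^0$, so that $\psi_i=d_iq_i^0+n_ip_i^0$ has no root in $\overline{\mathbb H}_\alpha$. Realize the proper controller
$$
q_i^0\pi_i\,u_i=-p_i^0\pi_i\,y_i-\psi_ig_i\,(e_i-\theta_iy_i)
\tag{6}
$$
in observer canonical form. Its matrices are continuous in $\theta_i$. By (3),
$$
\chi=\det\big(I+\operatorname{diag}(Z_i\circ\varphi)R_0\big)\prod_i\psi_i\pi_i ,
$$
which proves (i).

Since $q_i^0(d/dt)$ annihilates $w_i$, the outputs satisfy the differential equations
$$
\psi_i\pi_i\,y_i=-\psi_in_ig_i\,(R_0y+\bar Q)_i .
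$$
The determinant of this system is $\chi$. The constant $y^*$ is a solution because $Z_i(\theta_i,\varphi(0))=1/\theta_i$. This proves (ii). ∎

**Theorem 1 (Polylogarithmic rate).** *Under Assumptions 2.1 and 2.2, for every $\nu>\nu_m$ there is $c>0$ such that $\alpha^*(\varepsilon)\ge cL^{-\nu}$ for all small $\varepsilon$.*

*Proof.* Choose $0<\phi<\arctan\beta_m$ with $\pi/(2\phi)<\nu$.

*Step 1: sums of points on a spiral.* We claim that
$$
\Big|\sum_{i=1}^m\lambda_i^\gamma\Big|\ge c\max_{i\le m}|\lambda_i^\gamma|\qquad\text{whenever }\lambda_i>0\text{ and }|\arg\gamma|\le\phi .
\tag{7}
$$
After division by the largest term and possibly conjugation, the sum is $1+\sum_{i=2}^me^{-(1+\imath b)t_i}$, with $t_i\ge0$ and $0\le b\le\tan\phi$. The case $b=0$ is trivial. For $b>0$, consider
$$
\operatorname{Re}\big[(1+\imath/b)e^{-(1+\imath b)t}\big]=e^{-t}(\cos bt+b^{-1}\sin bt).
$$
Its derivative is $-(b+b^{-1})e^{-t}\sin bt$, so its minimum over $t\ge0$ is $-e^{-\pi/b}$. The modulus of the sum is thus at least
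$$
\frac{1-(m-1)e^{-\pi/b}}{\sqrt{1+b^{-2}}}.
$$
Since $\tan\phi<\beta_m$, this proves (7) for $b$ bounded away from zero. For small $b$, the real part of the sum is at least $1-(m-1)e^{-\pi/(2b)}\ge1/2$.

*Step 2: the functions $Z_i$.* Put
$$
\varrho(\gamma)=\frac{L}{L+1}\Big(\gamma+\frac1{L\gamma}\Big),\qquad
\Theta_i=\begin{cases}\varrho\,v_i^{-2}(v_i^2\theta_i)^\gamma,&i\le m,\\[2pt] \varrho^2\varepsilon^\gamma,&i>m,\end{cases}\qquad Z_i=1/\Theta_i .
$$
Then $Z_i=0$ at $\gamma=0$, and $Z_i=1/\theta_i$ at $\gamma=1$. Let $\Omega$ be the union of
$$
\begin{aligned}
\Omega_0&=\{|\gamma|<\delta_1/L\},\\
\Omega_1&=\{1/(\delta_1L)<|\gamma|<\delta_1,\ |\arg\gamma|<\phi\},\\
\Omega_2&=\{0<|\gamma|<2,\ |\arg\gamma|<\phi_0\}.
\end{aligned}
$$
The small constants $\delta_1$ and $\phi_0\le\min\{\phi,\pi/4\}$ are chosen below, in this order. The zeros $\pm\imath/\sqrt L$ of $\varrho$ lie outside $\Omega$, so each $Z_i$ is holomorphic on $\Omega$. We check that the determinant in (5) does not vanish there. For $\gamma\ne0$, this means that (2) does not vanish.

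On $\Omega_0$ we have $|Z_i|\le C\delta_1$, so the determinant is close to $1$.

On $\Omega_1$ we have $|\varrho|\le2\delta_1$. Put $\mu=\max_{i\le m}|(v_i^2\theta_i)^\gamma|\le1$ and note that $|\varepsilon^\gamma|\le v_1^{-2}\mu$. Then (2) equals
$$
\tau\varrho\Big[\sum_{i\le m}(v_i^2\theta_i)^\gamma+O(\delta_1\mu)\Big],
$$
which is nonzero by (7) for small $\delta_1$.

On the rest of $\Omega_2$, $|\varrho|$ lies between two positive constants, and $|\arg\varrho|\le\phi_0$. Each nonzero term of (2) has the form $k_T\varrho^{j_T}\lambda_T^\gamma$, where $k_T>0$ is a constant, $j_T\le2N$ and $\lambda_T>0$. Let $T^*$ index a largest term. If term $T$ is at least $2^{-N-1}$ times as large, then $|\ln(\lambda_T/\lambda_{T^*})|\operatorname{Re}\gamma\le C$. The arguments of the two terms then differ by at most $C\phi_0$, which is below $\pi/2$ for small $\phi_0$. The remaining terms total at most half the largest one, so the sum is nonzero.

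*Step 3: the rate.* The domain $\Omega$ is bounded, simply connected and symmetric about the real axis. Let $\Gamma:\mathbb D\to\Omega$ be its Riemann map with $\Gamma(0)=0$ and $\Gamma'(0)>0$. The functions $Z_i\circ\Gamma$ satisfy (5) with $\zeta_0=\Gamma^{-1}(1)$.

In the coordinate $\log\gamma$, the set $\Omega_1$ is a rectangle of width $2\phi$ and length $\ln L-O(1)$. On its midline, the hyperbolic density tends to $\pi/(2\phi)$ as the distance from the ends grows. The two end pieces of the segment $[0,1]$ have bounded hyperbolic length, by comparison with $\Omega_0$ and $\Omega_2$. Therefore
$$
\ln\frac{1+\zeta_0}{1-\zeta_0}\le\Big(\frac\pi{2\phi}+o(1)\Big)\ln L ,
$$
and $1-\zeta_0\ge L^{-\nu}$ for large $L$. Since $\Pi(\alpha)\ge1-C\alpha$, Lemma 2 applies with $\alpha=cL^{-\nu}$. ∎

**Remark 3.1 (*Model uncertainty*).** In (6), the coefficient of $u_i$ and the total coefficient of $y_i$ vanish at $s=0$, and the former annihilates $w_i$. Hence $y^*$ remains a solution of the output equations when the agent matrices are perturbed. Convergence persists for all perturbations small enough to preserve stability.

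**Remark 3.2 (*The gain-margin limit*).** Under Assumption 2.3,
$$
e^{\operatorname{dist}(0,z)}=\frac{(|z+2\alpha|+|z|)^2}{4\alpha(\operatorname{Re}z+\alpha)}\le\frac C\alpha\qquad(0<\alpha\le1).
\tag{8}
$$
Suppose the controller of agent 1 does not depend on $\theta_1$. Then $\chi$ is affine in $\theta_1$, so $\chi(1,\varepsilon,\dots,\varepsilon,s)/\chi(\varepsilon,\dots,\varepsilon,s)$ omits $(-\infty,0]$. This ratio equals $1$ at $z$ and a number $\varkappa$ of order $1/\varepsilon$ at $0$. The Schwarz–Pick lemma gives $e^{\operatorname{dist}(0,z)}\ge\sqrt\varkappa$, and hence $\alpha=O(\sqrt\varepsilon)$. This is the classical argument of Tannenbaum (1980).

### 3.2. Optimality of the exponent

Fix an uncoupled strategy that attains rate $\alpha$, and regard $\chi$ as a function of $t_i=\theta_i-\varepsilon$, $i\le m$. Until Theorem 2, assume $m\ge3$.

At $s=0$, after normalization, $\chi$ is nearly a sum of $m$ curves, and its modulus ranges over many scales. At $s=z$ it has no such form. We will bound how quickly this range can shrink as $s$ moves from $0$ to $z$. Put $\rho_0=1/(2m+4)$ and let $0<\delta\le\rho_0/(8m)$.

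**Definition 2 (Neck).** A *$\delta$-neck* at $s\in\mathbb H_\alpha$ is a representation
$$
F(t):=\frac{\chi(t,s)}{\prod_{i\le m}\lambda_i(t_i)}=\sum_{i\le m}\xi_i(t_i)+\sum_{|T|\ne1}c_T\prod_{i\in T}\xi_i(t_i),\qquad \sum_{|T|\ne1}|c_T|\le\delta ,
$$
on a box $\prod_{i\le m}[0,\bar t_i]$, where $T\subseteq\{1,\dots,m\}$. The complex functions $\lambda_i,\xi_i$ are continuous, with $\lambda_i\ne0$, $\xi_i(0)=0$ and $|\xi_i|\le|\xi_i(\bar t_i)|=1$.

Let $f(t_1)=F(t_1\mathbf 1_1)=c_\emptyset+\xi_1(t_1)$, and let $r_1$ be the first point where $|f|=\rho_0$. The *length* of the neck is the complex number
$$
\Lambda=\log f(r_1)-\log f(0).
$$

The next lemma is a converse to (7). It shows that a neck cannot wind faster than the spirals used there.

**Lemma 3.** *For every $\beta>\beta_m$ there are $\delta$ and $C$, depending only on $m$ and $\beta$, such that every $\delta$-neck satisfies*
$$
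|\arg f(r_1)-\arg f(t_1)|\le\beta\ln\frac{\rho_0}{|f(t_1)|}+C\qquad(0\le t_1\le r_1).
$$
*In particular, $|\operatorname{Im}\Lambda|\le\beta\operatorname{Re}\Lambda+C$.*

*Proof.* Put $\mu=\max_{i\ge2}|\xi_i(t_i)|$. The coefficient of $\xi_1$ in $F$ differs from $1$ by at most $\delta\mu$. Dividing $F$ by this coefficient gives a nonvanishing function
$$
\hat F=f(t_1)+H(t_2,\dots,t_m),\qquad \Big|H-\sum_{i\ge2}\xi_i\Big|\le4m\delta\mu .
$$

Fix $W>1$ and take $\delta\le\rho_0^2/(24mW)$. Consider an interval $[t',t'']\subseteq[0,r_1]$ on which
$$
|f|\le\rho:=|f(t'')|,\qquad |f(t')|\ge\rho/W .
$$
Stop each $\xi_i$, $i\ge2$, when its modulus first reaches $\rho/\rho_0$. On the resulting box, the error in $H$ is at most $h=4m\delta\rho/\rho_0$.

Consider $f(t')$, $f(t'')$ and the $m-1$ stopped endpoints. After a common rotation, each of these numbers has a real part of modulus at least $2\rho_0$ times its own modulus. Indeed, each excludes an arc of directions of length at most $\pi/(m+2)$ modulo $\pi$, and there are only $m+1$ of them.

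Put $X_1=\operatorname{Re}f$ and $X_i=\operatorname{Re}\xi_i$ for $i\ge2$. The oscillation $\bar\omega$ of $X_1$ on $[t',t'']$ is at most $2\rho$, while those of the other $X_i$ are at least $2\rho$. Shorten their intervals, keeping the endpoint $0$, until all oscillations equal $\bar\omega$. We have
$$
|X_1(t')|\ge2\rho_0\rho/W\ge12h,\qquad |X_1(t'')|\ge2\rho_0\rho .
$$
Lemma 5 of the Appendix, applied at $t'\mathbf 1_1$ and $t''\mathbf 1_1$, gives
$$
|\arg f(t'')-\arg f(t')|\le\beta_m\ln W+C_m ,
$$
where $C_m$ depends only on $m$.

Finally, cut $[t_1,r_1]$ at the first points where $|f|$ reaches $W|f(t_1)|$, $W^2|f(t_1)|$, and so on. This produces at most $1+\ln(\rho_0/|f(t_1)|)/\ln W$ intervals of the above kind. Choose $W$ so that $\beta_m+C_m/\ln W\le\beta$. ∎

Long necks persist when $s$ moves, and their length is holomorphic up to a bounded error.

**Lemma 4.** *Fix $\beta$ and $\delta$ as in Lemma 3, and let $D>0$. There are $\Lambda_0$ and $C$, depending only on $m,\beta,D$, with the following property. Suppose there is a $\delta$-neck at $s_0$ with $|\Lambda|\ge\Lambda_0$. Then there is a holomorphic function $\Psi$ on $\mathbb H_\alpha$ such that*

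(a) $|\Psi(s_0)-\Lambda|\le C$;

(b) *at every $s$ with $\operatorname{dist}(s,s_0)\le D$ there is a $\delta$-neck whose length is within $C$ of $\Psi(s)$.*

*Proof.* All constants in this proof depend only on $m,\beta,D$.

*Step 1: a holomorphic normalization.* For $i\ge2$, let $r_i$ be the first point where $|\xi_i|=\rho_0/(4m)$. On the box $\mathcal X=\prod_i[0,r_i]$,
$$
|F|\le1,\qquad |F(r_1,t_2,\dots,t_m)|\ge\rho_0/2,\qquad |F(r_i\mathbf 1_i)|\ge\rho_0/(8m).
\tag{9}
$$
For each $i\le m$ choose $j=j(i)\le m$ with $j\ne i$, and set $\mu_i(t_i,s)=\chi(t_i\mathbf 1_i+\bar t_j\mathbf 1_j,s)$. Let $G(t,s)$ be $\chi(t,s)/\prod_i\mu_i(t_i,s)$, divided by its value at $t=r_1\mathbf 1_1$. Take the branch with $\log G(r_1\mathbf 1_1,s)=0$.

When one coordinate of $t$ changes, $\log G$ changes by a logarithmic cross ratio. In particular, $\Psi(s):=-\log G(0,s)$ is such a ratio.

For $t_i\le r_i$, the number $F(t_i\mathbf 1_i+\bar t_j\mathbf 1_j)$ lies within $1/2$ of the unimodular number $\xi_j(\bar t_j)$. Hence
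$$
\log G(t,s_0)=\log F(t)-\log f(r_1)+O(1)\qquad(t\in\mathcal X).
\tag{10}
$$
Taking $t=0$ proves (a).

*Step 2: bounds at $s$.* Any $t\in\mathcal X$ can be reached from $r_1\mathbf 1_1$ by changing coordinates $2,\dots,m$ one at a time, and then coordinate 1. By (9) and (10), the real part of each increment of $\log G$ is bounded above at $s_0$. For $t=r_i\mathbf 1_i$, it is also bounded below. By (4), there is $M$ such that
$$
|G(t,s)|\le M\quad(t\in\mathcal X),\qquad |G(r_i\mathbf 1_i,s)|\ge1/M ,
$$
whenever $\operatorname{dist}(s,s_0)\le D$.

By Lemma 3, $\operatorname{Re}\Lambda$ is large when $|\Lambda|$ is. Inequality (4), with $s$ and $s_0$ exchanged, then makes $|G(0,s)|$ as small as we wish once $\Lambda_0$ is large.

*Step 3: a neck at $s$.* The function $\mu_i$ is a linear functional of $V_i$, so $V_i/\mu_i$ moves on a complex affine line in $\mathbb C^2$. The function $G(\cdot,s)$ is multi-affine on the product of these lines. Put
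$$
\tilde\xi_i(t_i)=G(t_i\mathbf 1_i,s)-G(0,s).
$$
This is an affine function on the $i$th line. It is a coordinate there, because $\tilde\xi_i(0)=0$ and $|\tilde\xi_i(r_i)|\ge1/(2M)$. Therefore
$$
G(t,s)=G(0,s)+\sum_i\tilde\xi_i+\sum_{|T|\ge2}\tilde c_T\prod_{i\in T}\tilde\xi_i .
$$
Each $\tilde c_T\prod_{i\in T}\tilde\xi_i(r_i)$ is an alternating sum of values of $G$ at vertices of $\mathcal X$. Thus $|\tilde c_T|\le C$.

Choose a constant $0<\varrho\le1/(2M)$ with $\varrho\sum|\tilde c_T|\le\delta/2$, and stop each $\tilde\xi_i$ when its modulus first reaches $\varrho$. For large $\Lambda_0$ we have $|G(0,s)|\le\varrho\delta/2$. Then $G/\varrho$, with the curves $\tilde\xi_i/\varrho$, is a $\delta$-neck at $s$.

*Step 4: its length.* Let $r_1'\le r_1$ be the point that Definition 2 assigns to the new neck. Its length is $\Psi(s)+\Xi(s)$, where $\Xi=\log G(r_1'\mathbf 1_1,\cdot)$ is a logarithmic cross ratio with $\operatorname{Re}\Xi(s)=\ln(\varrho\rho_0)$. Lemma 1 gives $|\Xi(s)-\Xi(s_0)|\le C$, so $\operatorname{Re}\Xi(s_0)$ is bounded. By (10) and Lemma 3 for the original neck, $\operatorname{Im}\Xi(s_0)$ is bounded too. Hence $|\Xi(s)|\le C$, which proves (b). ∎

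**Theorem 2 (Limit for all uncoupled strategies).** *Under Assumptions 2.2 and 2.3, for every $m\ge2$ and $0<\nu<\nu_m$ there is $C$ such that, for all small $\varepsilon$, every attained rate satisfies $\alpha\le CL^{-\nu}$. For $m=2$ this also holds with $\nu=1$.*

*Proof.* A strategy attaining a rate attains all smaller rates, so it suffices to treat $\alpha\le1$. By (8), we must show that $e^{\operatorname{dist}(0,z)}\ge cL^\nu$.

Let $m=2$ and consider the logarithmic cross ratio with
$$
e^{\Psi(s)}=\frac{\chi(1,\varepsilon,s)\,\chi(\varepsilon,1,s)}{\chi(\varepsilon,\varepsilon,s)\,\chi(1,1,s)},
$$
written in terms of $(\theta_1,\theta_2)$. Proposition 1 and (2) give $\operatorname{Re}\Psi(z)=0$ and $\operatorname{Re}\Psi(0)=L+O(1)$. The claim follows from (4).

Now let $m\ge3$. Choose $\nu'$ with $\max\{1,\nu\}<\nu'<\nu_m$. Put $\beta=\tan(\pi/(2\nu'))>\beta_m$ and take $\delta$ from Lemma 3.

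*There is a long neck at $0$.* By (2), $\det\bar R$ is a multi-affine polynomial in $t$ with bounded coefficients. Its constant term is $\tau\varepsilon+O(\varepsilon^2)$, and its linear coefficients tend to $\tau v_i^2>0$. Apply Proposition 1(a) and rescale as in Step 3 above. This yields a $\delta$-neck of length $L+O(1)$.

*There is no neck at $z$.* By Proposition 1(b), such a neck would satisfy
$$
F(\bar t_1\mathbf 1_1)\,F(\bar t_2\mathbf 1_2)=F(0)\,F(\bar t_1\mathbf 1_1+\bar t_2\mathbf 1_2).
$$
The left side has modulus at least $(1-\delta)^2$ and the right side at most $3\delta$, which is impossible.

*Necks shrink slowly.* Choose $D>1$ so large that
$$
\Delta:=2\operatorname{artanh}\frac{\tanh(1/2)}{\tanh(D/2)}<\frac{\nu'}{\nu}.
$$
Given a long neck at $s_0$, take $\Psi$ from Lemma 4. By Lemma 3, $|\operatorname{Im}\Psi|\le\beta\operatorname{Re}\Psi+C$ on the hyperbolic disc of radius $D$ about $s_0$. Thus $(\Psi+C')^{\nu'}$ has positive real part on this disc for some constant $C'$.

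If $\operatorname{dist}(s,s_0)\le1$, the distance between $s$ and $s_0$ in the hyperbolic metric of the disc itself is at most $\Delta$. The function $\ln|\cdot|$ is 1-Lipschitz for the hyperbolic metric of the right half-plane. The Schwarz–Pick lemma therefore gives
$$
|\Psi(s)+C'|\ge e^{-\Delta/\nu'}|\Psi(s_0)+C'| .
$$
Since $\Delta/\nu'<1/\nu$, enlarging $\Lambda_0$ absorbs the additive constants. Hence a neck at $s_0$ with $|\Lambda|\ge\Lambda_0$ yields a neck at $s$ whose length has modulus at least $e^{-1/\nu}|\Lambda|$.

Join $0$ to $z$ in $k=\lceil\operatorname{dist}(0,z)\rceil$ steps of length at most one. If $e^{-k/\nu}L/2\ge\Lambda_0$, induction produces a neck at $z$. Hence $e^k>(L/(2\Lambda_0))^\nu$, as required. ∎

Theorems 1 and 2 together determine the exponent in Problem 1.

**Corollary 1.** *For a fixed network satisfying Assumptions 2.1 to 2.3, with $m\ge2$ private weights,*
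$$
\lim_{\varepsilon\to0}\frac{\ln(1/\alpha^*(\varepsilon))}{\ln\ln(1/\varepsilon)}=\nu_m .
$$

### 3.3. Two agents

Let $N=m=2$ and $R_0=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$. With $\mathsf K$ the complete elliptic integral of the first kind, put
$$
k'=\frac{3\varepsilon}{2+\varepsilon},\qquad k=\sqrt{1-k'^2},\qquad \zeta^*=\exp\Big(-\pi\frac{\mathsf K(k')}{\mathsf K(k)}\Big).
$$

**Theorem 3 (Exact rate).** *In this game, let Assumptions 2.1 and 2.3 hold. Suppose both agents are controllable and observable and have the same zeros, with multiplicity. Then, for every $\varepsilon\in(0,1)$, $\alpha^*(\varepsilon)$ is the unique solution of $\Pi(\alpha)=\zeta^*$. If the only zero is a simple zero $z>0$, then*
$$
\alpha^*(\varepsilon)=\frac z2\Big(\frac1{\zeta^*}-1\Big),
$$
*which is asymptotic to $\pi^2z/(4L)$ as $\varepsilon\to0$.*

*Proof.* The function $\Pi$ decreases continuously and strictly from $1$ to $0$. Put $\xi(\theta)=\frac12+\frac1\theta$ and $\bar\xi=\xi(\varepsilon)$. The range of $\xi$ is $E=[k'\bar\xi,\bar\xi]$, and
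$$
\det\bar R=\theta_1\theta_2\big(\xi(\theta_1)+\xi(\theta_2)\big).
$$
We use standard properties of elliptic functions (Whittaker and Watson, 1927, Chapters 21–22).

*Necessity.* Let rate $\alpha$ be attained. Choose weights $\theta^1,\dots,\theta^n\in[\varepsilon,1]$ and put $\chi_{ij}(s)=\chi(\theta^i,\theta^j,s)$. This matrix has rank at most two, so Cauchy's determinant formula, in homogeneous form, gives
$$
\Phi:=\prod_{i<j}\Big(1-\frac{\chi_{ii}\chi_{jj}}{\chi_{ij}\chi_{ji}}\Big)=\det\Big[\frac{\chi_{ii}}{\chi_{ij}}\Big]_{i,j=1}^n .
$$
The polynomials $\chi(\theta,\cdot)$ are monic of one degree, continuous in $\theta$, and free of roots in $\overline{\mathbb H}_\alpha$. Their ratios are therefore bounded there by a number $M$ that depends on the strategy but not on $n$. Thus $|\Phi|\le n!M^n$.

By (3), $\chi_{ij}\chi_{ji}-\chi_{ii}\chi_{jj}$ is a constant multiple of
$$
\det[V_1(\theta^i),V_1(\theta^j)]\,\det[V_2(\theta^i),V_2(\theta^j)],
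$$
and so it is divisible by $n_1n_2$. Divide $\Phi$ by $\mathcal B^{n(n-1)}$, with $\mathcal B$ the Blaschke product of Lemma 2, and apply the maximum principle at $s=0$. Proposition 1(a) gives
$$
\prod_{i<j}\left|\frac{\xi(\theta^i)-\xi(\theta^j)}{\xi(\theta^i)+\xi(\theta^j)}\right|^2\le n!\,M^n\,\Pi(\alpha)^{n(n-1)} .
$$
Maximize the left side and take its $n(n-1)$th root. The limit as $n\to\infty$ is the hyperbolic transfinite diameter of $E$ in the right half-plane.

For a continuum, this diameter is the number $r$ for which the half-plane minus $E$ is conformally equivalent to $\{r<|\zeta|<1\}$ (Tsuji, 1959; see also Kubo, 1958). The map $u\mapsto\bar\xi\operatorname{dn}(u,k)$ takes the strip $0<\operatorname{Im}u<\mathsf K(k')$, modulo $2\mathsf K(k)$, conformally onto that domain. Hence $r=\zeta^*$, and $\Pi(\alpha)\ge\zeta^*$.

*Sufficiency.* Consider the quotient of theta functions
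$$
Y(\kappa,\zeta)=\frac{\vartheta_3(\kappa,\zeta)}{\vartheta_4(\kappa,\zeta)}=\prod_{l\ge1}\frac{1+2\zeta^{2l-1}\cos2\kappa+\zeta^{4l-2}}{1-2\zeta^{2l-1}\cos2\kappa+\zeta^{4l-2}} .
$$
For real $\kappa$ it is holomorphic in $\zeta\in\mathbb D$, and $\sqrt{k'}\,Y(\kappa,\zeta^*)=\operatorname{dn}(2\mathsf K(k)\kappa/\pi,k)$. So there is a continuous $\kappa(\theta)\in[0,\pi/2]$ with $\xi(\theta)=\bar\xi\sqrt{k'}\,Y(\kappa(\theta),\zeta^*)$. Set
$$
Z_i(\theta_i,\zeta)=\tfrac12\big(2\bar\xi\sqrt{k'}\big)^{\zeta/\zeta^*}Y(\kappa(\theta_i),\zeta)-\tfrac12 .
$$
The first two conditions in (5) hold with $\zeta_0=\zeta^*$. The determinant is $1+Z_1+Z_2$, which vanishes only if $Y(\kappa_1,\zeta)=-Y(\kappa_2,\zeta)$, where $\kappa_i=\kappa(\theta_i)$.

This is false at $\zeta=0$. For $\zeta=e^{\imath\pi\sigma}$ with $\operatorname{Im}\sigma>0$, the function $Y(\cdot,\zeta)$ is even and elliptic of order two, with periods $\pi$ and $2\pi\sigma$. It changes sign under translation by $\pi\sigma$. The equality would force
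$$
\kappa_1\pm\kappa_2\in\pi\sigma+\pi\mathbb Z+2\pi\sigma\mathbb Z ,
$$
and this set contains no real number. By Lemma 2, all but finitely many $\alpha$ with $\Pi(\alpha)>\zeta^*$ are attained.

For a single zero, $\Pi(\alpha)=z/(z+2\alpha)$. The asymptotic formula follows from $\mathsf K(k')\to\pi/2$ and $\mathsf K(k)\sim\ln(4/k')$. ∎

**Remark 3.3 (*The role of privacy*).** Suppose, in Theorem 3, that agent 1 is told $\theta_2$. For any $\zeta_0\in(0,1)$, put $\gamma=\zeta/\zeta_0$ and
$$
Z_2=\gamma/\theta_2,\qquad Z_1=(1+1/\theta_1+1/\theta_2)^\gamma-1-Z_2 .
$$
These functions satisfy (5), so the construction of Lemma 2 attains every rate. The finite limit in Theorem 3 thus disappears when one weight is disclosed, although the measurements and the zeros are unchanged.

## 4. Numerical illustration

Consider a weighted scalar version of the sensor network game of Guo and De Persis (2019),
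$$
J_i=\frac{\theta_i}2(y_i-y_i^0)^2+\frac12\sum_{j\in\mathcal N_i}(y_i-y_j)^2 ,
$$
on a connected undirected graph with neighbor sets $\mathcal N_i$. The weight $\theta_i$ measures how much agent $i$ values its own target $y_i^0$, and $R_0$ is the graph Laplacian. Let every agent be minimal, with a single zero at $z=1$. The numbers below are evaluations of the formulas of Section 3, not simulations.

On every such graph, Corollary 1 gives the following exponents. For large $m$ they grow like $\frac12\ln m$.

| $m$ | 2 | 3 | 4 | 5 | 10 | 25 |
|---|---|---|---|---|---|---|
| $\nu_m$ | 1 | 1.16 | 1.27 | 1.36 | 1.64 | 2.01 |

For two agents, the argument of Remark 3.2 limits weight-independent controllers to the rate $1/(\sqrt\varkappa-1)$, where $\varkappa=(1+2\varepsilon)/(2\varepsilon+\varepsilon^2)$. Theorem 3 shows how much is gained when each agent uses its own weight.

| $\varepsilon$ | $10^{-2}$ | $10^{-4}$ | $10^{-8}$ |
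|---|---|---|---|
| Weight-independent rate, at most | 0.164 | 0.0144 | 0.000142 |
| Optimal uncoupled rate $\alpha^*$ | 0.709 | 0.311 | 0.145 |

## 5. Conclusion

For the networks of Section 2, a single right half-plane zero of an agent with a private weight prevents uncoupled linear strategies from matching the arbitrary rates available on acyclic graphs. The loss is only polylogarithmic in the condition number, and its exponent is determined by the number of private weights.

The analysis concerns fixed networks, scalar inputs and outputs, and time-invariant strategies that are continuous in the weights. It does not cover discontinuous design rules or separate filtering of each neighbor's output. The controller order needed to approach the optimal rate, and the removal of the $o(1)$ term, remain open.

## 6. Appendix

*A winding bound for sums of curves*

The oscillation of a real function is its maximum minus its minimum.

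**Lemma 5.** *Let $m\ge3$ and $h>0$. Let $X_1,\dots,X_m$ be continuous real functions on compact intervals $I_1,\dots,I_m$, each with oscillation $\bar\omega$, and put $X(t)=\sum_iX_i(t_i)$. Let*
$$
\hat F=f(t_1)+H(t_2,\dots,t_m)
$$
*be continuous and nonvanishing on $\prod_iI_i$, with $\operatorname{Re}f=X_1$ and $|\operatorname{Re}\hat F-X|\le h$. If $t,t'$ differ only in the first coordinate and $|X(t)|,|X(t')|\ge12h$, then*
$$
|\arg\hat F(t)-\arg\hat F(t')|\le\beta_m\Big(\ln^+\frac{2\bar\omega}{|X(t)|}+\ln^+\frac{2\bar\omega}{|X(t')|}\Big)+4\pi .
$$

*Proof.* Where $\operatorname{Re}\hat F\ne0$, call the integer nearest to $\arg\hat F/\pi$ the *index*. It is constant along any path on which $|X|>h$. If $\bar\omega<10h$, the segment from $t$ to $t'$ is such a path and we are done. Assume $\bar\omega\ge10h$.

Call a sub-box *balanced of size $\omega$* if every $X_i$ has oscillation $\omega$ on it. Write $E^+=\max X$ and $E^-=-\min X$ on such a box, so that
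$$
E^++E^-=m\omega .
\tag{11}
$$
A point of the box is *free* if $|X|>\omega+h$ there. Its sign is the sign of $X$.

*Claim 1: free points of the same sign have the same index.* From a positive free point, move the coordinates one at a time to fixed maximizers of the $X_i$. During each move $X>h$, and after it the point is still free. Negative points are treated with minimizers.

*Claim 2: if $\omega\ge10h$, the indices of free points of opposite signs differ by one.* Changing all signs if needed, assume $E^-\ge E^+$. Then $E^-\ge3\omega/2$.

Start with all coordinates at maximizers, which is a free point. Moving coordinates $3,\dots,m$ to minimizers would end with $X=2\omega-E^-\le\omega/2$. Let $\mathcal C$ be the part of this motion up to the first time that $X=\omega/2$. With coordinates $3,\dots,m$ at the end of $\mathcal C$, let $t_2^*$ maximize $\operatorname{Re}H$. Then $X_2(t_2^*)\ge\max X_2-2h$.

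Return to the starting point and make the following moves.

1. Move coordinate 2 to $t_2^*$. Here $X>h$, because the starting point is free.
2. Follow $\mathcal C$. Here $X\ge\omega/2-2h>h$.
3. Move coordinate 1 toward a minimizer until $\operatorname{Re}\hat F$ first vanishes. This happens because $X\le-\omega/2$ at the minimizer.
4. Move coordinate 2 to a minimizer of $X_2$. By the choice of $t_2^*$, $\operatorname{Re}\hat F\le0$ throughout.
5. Complete the move of coordinate 1. Here $X\le-\omega/2$. At the end $X=-3\omega/2$, so the final point is free.

Along this path, $\operatorname{Re}\hat F$ is first positive and afterwards nonpositive. The indices of the endpoints therefore differ by one. Together with Claim 1, this proves Claim 2.

*Counting sign changes.* Enlarge each singleton $\{t_i\}$ continuously to $I_i$. For $0\le\omega\le\bar\omega$, take the largest interval in this family on which $X_i$ has oscillation $\omega$. This gives nested balanced boxes that contain $t$ and end with the full box. The functions $E^\pm(\omega)$ are nondecreasing, and hence continuous by (11).

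Call a sign $\sigma$ *good at $\omega$* if $E^\sigma(\omega)\ge\omega+2h$. A corresponding extremal point is then free, and it stays free in the boxes of sizes between $\omega$ and $\omega+h/2$. By Claim 1, the index of free points of sign $\sigma$ is constant on any interval on which $\sigma$ is good.

The sign of $X(t)$ is good for $\omega\le|X(t)|-2h$. Increase $\omega$, keeping the current sign as long as it is good. Suppose its interval of goodness ends at $\omega_j<\bar\omega$. Then $\omega_j\ge10h$ and $E^\sigma(\omega_j)=\omega_j+2h$. By (11),
$$
E^{-\sigma}(\omega_j)=(m-1)\omega_j-2h .
$$
The opposite sign is thus good from $\omega_j$ up to $\min\{\bar\omega,(m-1)\omega_j-4h\}$. Switch to it. By Claim 2, the index changes by one.

The switching sizes satisfy
$$
\omega_1-4h\ge|X(t)|/2,\qquad \omega_{j+1}-4h\ge(m-1)(\omega_j-4h).
$$
So we reach a free point of the full box after at most
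$$
1+\frac{\ln^+(2\bar\omega/|X(t)|)}{\ln(m-1)}
$$
switches. Repeat the construction from $t'$. By Claims 1 and 2, the two final indices differ by at most one. Each argument is within $\pi/2$ of $\pi$ times its index, and the lemma follows. ∎
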